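\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{Exact limits of energy harvesting from anisotropic thermal fluctuations in networks with limited coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system whose parts are held at different temperatures can deliver work when its potential is varied periodically. We determine how much, for an arbitrary finite network of overdamped Langevin subsystems. The potential acting on each subsystem alone is unrestricted. Interactions may be nonlinear and time dependent, but they follow a given graph, and the time-averaged mean-square interaction force on each subsystem is bounded. Under these assumptions we find the closure of the set of attainable heat currents exactly, for all temperatures and every period. It is the set produced by endoreversible machines, one on each edge, that share the available coupling. Many-body correlations therefore bring no advantage, and the maximal power is the value of an explicit convex program on the graph. A pointwise bound on the interaction forces gives the same set if the period and the number of coordinates per subsystem may be chosen freely. The set remains an outer bound in the presence of inertia. For the Brownian gyrator we obtain the optimal power--efficiency curve in closed form. On a $D$-dimensional lattice of side $L$ with a smooth temperature profile, the maximal power grows as $L^{D-2}$ times a Dirichlet-type integral of the log-temperature, whereas all-to-all coupling gives order $L^D$.
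\end{abstract}

\section{Introduction}

The second law limits the efficiency of a heat engine and is silent about its power. Curzon and Ahlborn \cite{CA} obtained a finite power by postulating an \emph{endoreversible} structure, in which a reversible machine is connected to its baths through thermal resistances. Stochastic Thermodynamics \cite{Sekimoto} allows one to seek such limits in the equations of motion instead, as solutions to problems of stochastic control.

An important class of microscopic engines stays in permanent contact with several baths, each acting on different degrees of freedom. The prototype is the Brownian gyrator \cite{FR}. Movilla Miangolarra, Taghvaei, Chen and Georgiou \cite{Geometry,Harvesting} posed the problem of maximizing the work that periodic potentials draw from such anisotropy, for any number of degrees of freedom, and reduced it to an isoperimetric problem when the state is confined to a two-dimensional family. A three-dimensional Gaussian family was treated in \cite{Refined}. Recently, Zhao and Xu \cite{ZX} proved the sharp isoperimetric inequality conjectured in \cite{Harvesting} for quadratic traps at constant entropy. They also showed that the resulting minimal period disappears for non-quadratic traps, and found short-period power laws under bounds on the force. The geometric limits thus depend on the family of states that is selected in advance. Without any restriction, the power is infinite.

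A second line of work describes the same engines through the flow of information between their parts \cite{AJM,Horowitz}. Leighton, Ehrich and Sivak \cite{LES} showed that the power of a two-part engine is at most the temperature difference times this flow. Matsumoto, Sasa and Dechant \cite{MSD} bounded the flow in terms of dissipation and Fisher information. These inequalities involve properties of the state that are unknown until the dynamics has been solved, and they do not tell how the output of a large system depends on which parts interact.

Here we solve the problem of \cite{Geometry} for general nonlinear potentials, taking the \emph{coupling} as the limited resource. Control of each subsystem on its own is free, since it yields no work. Interactions follow a graph and have bounded mean-square force. Theorem \ref{thm} identifies all the heat currents that can be approached under these constraints, and so settles the optimal performance of engines, refrigerators and heat pumps at once. The answer is a network of endoreversible machines. In particular, the maximal power is
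\begin{equation}\label{eq:Pstar}
P^*=\min\Big\{\sum_i G_i\sinh^2 r_i\ \Big|\ r_i\ge0,\ \ r_i+r_j\ge\tfrac12\Big|\log\frac{T_i}{T_j}\Big|\ \text{ on every edge } ij\Big\},
\end{equation}
where $T_i$ is the temperature of subsystem $i$ and $G_i$ bounds its coupling. To our knowledge this is new already for two subsystems. In that case a bound of the same form, with the \emph{total} force in place of the interaction force, follows from the Cauchy--Schwarz argument of Dechant and Sasa \cite{DS}. That argument sees neither the graph nor the difference between confinement and coupling.

The main difficulty is that local forces can build correlations of arbitrary range, so that entropy has no evident local current. We overcome it with a storage function made of marginal entropies, taken in an order dictated by the dual variables $r_i$. For the matching construction we use the two-stroke idea of \cite{LES}, in which the cold part creates correlations and the hot part consumes them. We realize it in finite time, by exact solutions in double-well potentials.

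\section{Preliminaries on entropy and mass transport}\label{sec:prelim}

Let $p$ be a probability density of $x=(x_1,\dots,x_n)$, with $x_i\in\mR^{d_i}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$, and $|\cdot|$ for the Euclidean norm. The components of the score are $s_i:=-\nabla_i\log p$. For $A\subset\{1,\dots,n\}$, let $p_A$ be the marginal of $x_A=(x_i)_{i\in A}$, and $H_A:=-\int p_A\log p_A$ its entropy, with $H_\emptyset=0$. Conditional expectation given $x_A$ is an orthogonal projection in $L^2(p)$, denoted by $\Pi_A$. We abbreviate $\Pi_i:=\Pi_{\{i\}}$ and $[k]:=\{1,\dots,k\}$.

We use the following chain rule \cite[Theorem 8.3.1, Secs.\ 10.1.2 and 10.4.3]{AGS}. Suppose that $p(t,\cdot)$ is a weakly continuous curve of densities with finite second moments, which satisfies
\begin{equation}\label{eq:cont}
\partial_tp+\sum_i\nabla_i\cdot(p\,v_i)=0,\qquad \int_0^{t_f}\sum_i\big(\|v_i\|^2+\|s_i\|^2\big)\,dt<\infty .
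\end{equation}
Then its entropy is finite and absolutely continuous in time, with derivative $\sum_i\langle v_i,s_i\rangle$.

The marginal $p_A$ has velocity $(\Pi_Av_i)_{i\in A}$ and score $(\Pi_As_i)_{i\in A}$. It therefore meets the same hypotheses, and
\begin{equation}\label{eq:chain}
\dot H_A=\sum_{i\in A}\langle v_i,\Pi_As_i\rangle\qquad\text{for almost every }t.
\end{equation}

\section{Stochastic thermodynamic model}\label{sec:model}

The subsystems, or \emph{sites}, are the vertices $1,\dots,n$ of a graph without isolated vertices. We write $j\sim i$ for adjacent sites. Setting $k_B=1$, the dynamics is
\begin{equation}\label{eq:Langevin}
\gamma_i\,dX_i=-f_i(t,X)\,dt+\sqrt{2\gamma_iT_i}\,dB_i,\qquad f_i=\nabla_iU,
\end{equation}
with friction coefficients $\gamma_i>0$, temperatures $T_i>0$, and independent standard Brownian motions $B_i$. The potential $U(t,x)$ is the control. It is \emph{local}, meaning that $f_i$ depends only on $t$, $x_i$ and the $x_j$ with $j\sim i$. The complete graph with $d_i=1$ and equal frictions is the model of \cite{Geometry}.

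The density of $X$ obeys the continuity equation with velocities $v_i$ determined by
\begin{equation}\label{eq:velocity}
T_is_i=\gamma_iv_i+f_i .
\end{equation}
A \emph{cycle} is a local potential together with a density, both of period $t_f$, that satisfy \eqref{eq:velocity} and the hypotheses of Section \ref{sec:prelim}. An overbar denotes the average over a period. The heat current out of bath $i$ \cite{Sekimoto} and the power output are
\begin{equation*}
q_i:=\overline{\langle f_i,v_i\rangle},\qquad P:=\sum_iq_i .
\end{equation*}
Thus $t_fP$ is the work output $Q_{\rm qs}-Q_{\rm diss}$ of \cite{Geometry}. The individual currents are computed with the full velocity, so they include any heat that leaks from one bath to another.

The model has a scaling symmetry. The substitution
\begin{equation}\label{eq:scaling}
U(t,x)\ \longmapsto\ U(t/N,x/\sqrt N)
\end{equation}
multiplies the period by $N$, divides the forces by $\sqrt N$, and divides the heat currents by $N$. Letting $N\to0$ shows that a finite limit on power requires a constraint.

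We constrain only the part of the force that no one-body potential can supply. The \emph{coupling} of site $i$ is
\begin{equation*}
c_i:=\gamma_i^{-1}\,\overline{\|f_i-\Pi_if_i\|^2},
\end{equation*}
which has the dimension of power. Given budgets $G_i>0$, we consider the mean-square constraint
\begin{equation}\label{eq:M}
c_i\le G_i\quad\text{for all }i,\tag{M}
\end{equation}
and the pointwise constraint
\begin{equation}\label{eq:B}
U=\sum_iU_i(t,x_i)+V(t,x),\qquad |\nabla_iV(t,x)|^2\le\gamma_iG_i\quad\text{for all }i,t,x.\tag{B}
\end{equation}
Since $\Pi_i$ is an orthogonal projection that fixes $\nabla_iU_i$, constraint \eqref{eq:B} implies \eqref{eq:M}. Neither restricts the one-body potentials $U_i$.

\begin{problem}\label{problem}
Determine the closure of the set of vectors $q=(q_1,\dots,q_n)$ produced by cycles that obey \eqref{eq:M}, or \eqref{eq:B}, and the supremum of their power.
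\end{problem}

\section{Limits on cyclic processes}\label{sec:limits}

Consider first a macroscopic machine placed on the edge $ij$. It draws heat $q_{ij}$ from bath $i$ at an internal temperature $\theta_i$, through a resistance with the law $q_{ij}=g_{ij}(T_i/\theta_i-1)$, and likewise from bath $j$. This law, linear in the inverse temperature, is one of those studied in \cite{ChenYan}. The Clausius inequality $q_{ij}/\theta_i+q_{ji}/\theta_j\le0$ becomes
\begin{equation}\label{eq:edge}
\frac1{T_i}\Big(q_{ij}+\frac{q_{ij}^2}{g_{ij}}\Big)+\frac1{T_j}\Big(q_{ji}+\frac{q_{ji}^2}{g_{ji}}\Big)\le0 .
\end{equation}
When $g=0$, we read $q^2/g$ as $0$ for $q=0$ and as $+\infty$ otherwise. Let $\cR$ be the set of $q\in\mR^n$ for which there exist $q_{ij}\in\mR$ and $g_{ij}\ge0$, indexed by ordered pairs of adjacent sites, such that \eqref{eq:edge} holds on every edge and
\begin{equation}\label{eq:node}
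q_i\le\sum_{j\sim i}q_{ij},\qquad\sum_{j\sim i}g_{ij}\le G_i\qquad\text{for all }i.
\end{equation}
In words, each site divides its budget among its edges, and may also waste work as heat.

\begin{theorem}\label{thm}
Fix the graph and the positive numbers $\gamma_i,T_i,G_i$.
\begin{itemize}
\item[(i)] Every cycle that obeys \eqref{eq:M} has $q\in\cR$.
\item[(ii)] For any dimensions $d_i\ge1$ and any period $t_f>0$, every point of $\cR$ is a limit of heat currents of cycles that obey \eqref{eq:M}.
\item[(iii)] If the dimensions and the period may be chosen freely, every point of $\cR$ is a limit of heat currents of cycles that obey \eqref{eq:B}.
\end{itemize}
In (ii) and (iii), smooth potentials with pair interactions suffice, and the supremum of the power is $P^*$ in \eqref{eq:Pstar}.
\end{theorem}

We prove (i) in this section, and (ii) and (iii) in the next. We begin with a dual description of $\cR$. For weights $\beta\in(0,\infty)^n$, put $\tau_i:=\beta_iT_i$ and
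\begin{equation}\label{eq:h}
h(\beta):=\min\Big\{\sum_i\beta_iG_i\sinh^2r_i\ \Big|\ r_i\ge0,\ \ r_i+r_j\ge\tfrac12\Big|\log\frac{\tau_i}{\tau_j}\Big|\ \text{ for }j\sim i\Big\}.
\end{equation}
Note that $h(1,\dots,1)=P^*$.

\begin{proposition}\label{prop:dual}
For every $\beta\in(0,\infty)^n$, $\max_{q\in\cR}\beta\cdot q=h(\beta)$. Moreover, $q\in\cR$ if and only if $\beta\cdot q\le h(\beta)$ for all such $\beta$.
\end{proposition}

\begin{proof}
The function $(q,g)\mapsto q+q^2/g$ is convex and lower semicontinuous, and it is at least $-g/4$. Hence the admissible arrays $(q_{ij},g_{ij})$ form a compact convex set, and $\cR$ is a compact convex set minus the nonnegative orthant. A point outside $\cR$ is strictly separated from it by nonnegative weights, which by compactness can be perturbed to positive ones. It remains to compute the maximum.

For $\mu>0$ and $g\ge 0$,
\begin{equation}\label{eq:legendre}
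\max_{q\in\mR}\Big\{\beta_iq-\frac{\mu}{T_i}\Big(q+\frac{q^2}{g}\Big)\Big\}=\beta_ig\,\frac{(\mu-\tau_i)^2}{4\mu\tau_i}=\beta_ig\sinh^2\Big(\tfrac12\log\frac{\mu}{\tau_i}\Big),
\end{equation}
attained at $q=\frac g2(\tau_i/\mu-1)$. Add \eqref{eq:legendre} for the two ends of an edge. The sum bounds $\beta_iq_{ij}+\beta_jq_{ji}$ under \eqref{eq:edge}, and it is least at some $\mu$ between $\tau_i$ and $\tau_j$. Its derivative in $\mu$ is minus the left side of \eqref{eq:edge}, evaluated at the maximizers. At the minimizing $\mu$, therefore, \eqref{eq:edge} holds with equality and the bound is attained. Consequently,
\begin{equation*}
\max_{q\in\cR}\beta\cdot q=\max_{g}\ \min_{\mu}\ \sum_i\sum_{j\sim i}\beta_ig_{ij}\sinh^2\Big(\tfrac12\log\frac{\mu_{ij}}{\tau_i}\Big),
\end{equation*}
where $\mu_{ij}=\mu_{ji}$ ranges between $\tau_i$ and $\tau_j$.

The objective is linear in $g$ and convex in $\log\mu$, and both range over compact convex sets. By the minimax theorem we may maximize over $g$ first. This gives $\sum_i\beta_iG_i\sinh^2r_i$ with $r_i=\max_{j\sim i}\frac12|\log(\mu_{ij}/\tau_i)|$. Finally, a vector $r\geq0$ dominates these maxima for some $\mu$ exactly when the intervals
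\begin{equation}\label{eq:intervals}
I_i:=[\tau_ie^{-2r_i},\ \tau_ie^{2r_i}]
\end{equation}
of adjacent sites intersect. That is the constraint in \eqref{eq:h}.
\end{proof}

The intervals \eqref{eq:intervals} also tell us how to choose a storage function.

\begin{proof}[Proof of Theorem \ref{thm}(i)]
Fix $\beta$, and let $r$ be optimal in \eqref{eq:h}. Denote the left endpoint of $I_k$ by $\mu_k:=\tau_ke^{-2r_k}$, and relabel the sites so that
\begin{equation*}
\mu_1\le\mu_2\le\dots\le\mu_n .
\end{equation*}
Define
\begin{equation}\label{eq:storage}
\mathcal S:=\sum_{k=1}^n\Big[(\tau_k-\mu_k)H_{\{k\}}+\mu_k\big(H_{[k]}-H_{[k-1]}\big)\Big].
\end{equation}
The sets in \eqref{eq:storage} that contain a given site $i$ are nested: $\{i\}\subset[i]\subset[i+1]\subset\dots\subset[n]$. Therefore $\Pi_i$, together with
\begin{equation*}
\Delta_{ii}:=\Pi_{[i]}-\Pi_i,\qquad\Delta_{ik}:=\Pi_{[k]}-\Pi_{[k-1]}\quad(k>i),
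\end{equation*}
is a family of mutually orthogonal projections that sum to the identity. Collecting the terms of site $i$ in \eqref{eq:chain}, we obtain
\begin{equation}\label{eq:Sdot}
\dot{\mathcal S}=\sum_i\langle v_i,M_is_i\rangle,\qquad M_i:=\tau_i\Pi_i+\sum_{k\ge i}\mu_k\Delta_{ik}.
\end{equation}

We claim that, for any $v_i,s_i\in L^2(p)$ related by \eqref{eq:velocity},
\begin{equation}\label{eq:key}
\beta_i\langle f_i,v_i\rangle-\langle v_i,M_is_i\rangle\le\beta_i\Big(\frac{\sinh^2r_i}{\gamma_i}\,\|f_i-\Pi_if_i\|^2-\gamma_i\|\Pi_iv_i\|^2\Big).
\end{equation}
To see this, decompose the left side along the projections above. Let $\Delta$ be one of them, and write its coefficient in $M_i$ as $\omega\tau_i$, with $\omega>0$. By \eqref{eq:velocity}, its contribution is
\begin{equation}\label{eq:component}
\beta_i\Big[(1-\omega)\langle\Delta f_i,\Delta v_i\rangle-\omega\gamma_i\|\Delta v_i\|^2\Big]\le\frac{\beta_i}{\gamma_i}\sinh^2\big(\tfrac12\log\omega\big)\,\|\Delta f_i\|^2 .
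\end{equation}
There are three cases.
\begin{itemize}
\item If $\Delta=\Pi_i$, then $\omega=1$ and the contribution equals $-\beta_i\gamma_i\|\Pi_iv_i\|^2$.
\item If $\Delta=\Delta_{ik}$ and $\mu_k\in I_i$, then $|\frac12\log\omega|\le r_i$.
\item If $\Delta=\Delta_{ik}$ and $\mu_k\notin I_i$, then $\mu_k$ lies to the right of $I_i$, because $\mu_k\ge\mu_i$. In particular $k>i$. For every $j\sim i$ the interval $I_j$ meets $I_i$, so $\mu_j<\mu_k$ and hence $j<k$. By locality, $f_i$ is a function of $x_{[k-1]}$. Thus $\Delta_{ik}f_i=0$, and the contribution is nonpositive.
\end{itemize}
Since $\sum_{k\ge i}\|\Delta_{ik}f_i\|^2=\|f_i-\Pi_if_i\|^2$, the claim follows.

Now sum \eqref{eq:key} over $i$ and average over the period. The storage function is periodic, so it drops out and leaves
\begin{equation}\label{eq:converse}
\sum_i\beta_i\Big(q_i+\gamma_i\overline{\|\Pi_iv_i\|^2}\Big)\le\sum_i\beta_ic_i\sinh^2r_i\le h(\beta).
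\end{equation}
As $\beta$ was arbitrary, Proposition \ref{prop:dual} gives $q\in\cR$.
\end{proof}

\begin{remark}
The proof does not use that the force is a gradient, so local non-conservative forces obey the same limit. It also retains the geometry of \cite{Geometry}. If $\ell_i$ is the $2$-Wasserstein length of the loop traced by the marginal of site $i$, then $\overline{\|\Pi_iv_i\|^2}\ge\ell_i^2/t_f^2$, and \eqref{eq:converse} yields
\begin{equation*}
P\le P^*-\sum_i\gamma_i\ell_i^2/t_f^2 .
\end{equation*}
A nearly optimal engine must therefore keep its marginals nearly still, and operate on correlations.
\end{remark}

The limit is not an artifact of overdamping. Give site $i$ a mass $m_i>0$ and a momentum $Y_i$, so that
\begin{equation}\label{eq:under}
dX_i=\frac{Y_i}{m_i}\,dt,\qquad dY_i=-\Big(f_i(t,X)+\gamma_i\frac{Y_i}{m_i}\Big)dt+\sqrt{2\gamma_iT_i}\,dB_i .
\end{equation}
With $\nu_i:=\gamma_id_i/m_i$, the heat current is now $q_i=T_i\nu_i-\gamma_i\overline{\|y_i/m_i\|^2}$ \cite{Sekimoto}.

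\begin{proposition}\label{prop:inertia}
Consider a weakly continuous periodic phase-space density for \eqref{eq:under}, with local periodic forces that obey \eqref{eq:M}. Assume that its second moments, its Fisher information in $(x,y)$, and the $\|f_i\|^2$ are integrable over a period. Then $q\in\cR$.
\end{proposition}

\begin{proof}
Let $H_A$ and $\Pi_A$ refer to $(x_A,y_A)$. Conditioning on $y_i$ as well can only decrease $\|f_i-\Pi_if_i\|$. Put $v_i:=T_i\nabla_{y_i}\log p$, and \emph{define} $s_i$ by \eqref{eq:velocity}. Integration by parts gives
\begin{equation*}
\langle y_i,\nabla_{x_i}\log p\rangle=0,\qquad\langle f_i,v_i\rangle=0,\qquad\langle y_i,v_i\rangle=-T_id_i .
\end{equation*}
The phase-space velocity of site $i$ is $(y_i/m_i,\ -T_is_i-\gamma_iy_i/m_i)$. The chain rule then gives $\dot H_A=\sum_{i\in A}(\langle v_i,\Pi_As_i\rangle-\nu_i)$. In \eqref{eq:storage}, the coefficients of the sets containing $i$ add up to $\tau_i$. Hence
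\begin{equation*}
\dot{\mathcal S}=\sum_i\big(\langle v_i,M_is_i\rangle-\tau_i\nu_i\big).
\end{equation*}
Summing and averaging \eqref{eq:key}, we find
\begin{equation*}
\sum_i\beta_i\Big(\gamma_i\overline{\|\Pi_iv_i\|^2}-T_i\nu_i\Big)\le h(\beta).
\end{equation*}
Expanding $\gamma_i\|\Pi_iv_i+y_i/m_i\|^2\ge0$ shows that the $i$-th bracket is at least $q_i$. Proposition \ref{prop:dual} completes the proof.
\end{proof}

\section{Nearly optimal cyclic processes}\label{sec:cycles}

We return to \eqref{eq:Langevin}. The idea is to store one bit at each site in a double well, and to freeze or release that bit by dilating the well. For $0<\lambda\le1$, define a probability density $\pi$ and a bounded odd function $\psi$ on $\mR$ by
\begin{equation*}
\pi(z)\propto(1+z^2)^{3/2}\exp\Big(-\lambda\Big(\frac{z^2}2+\frac{z^4}4\Big)\Big),\qquad\psi(z):=\frac z{\sqrt{1+z^2}} .
\end{equation*}
Since $\psi'=(1+z^2)^{-3/2}$, they satisfy
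\begin{equation}\label{eq:eigen}
(\pi\psi')'=-\lambda\pi\psi .
\end{equation}
Let $Z,Z'$ be independent with density $\pi$. The density of $\lambda^{1/4}Z$ is proportional to $(\sqrt\lambda+y^2)^{3/2}\exp(-\sqrt\lambda y^2/2-y^4/4)$. It follows that, as $\lambda\to0$, $\psi(Z)$ converges in law to a fair sign, and
\begin{equation}\label{eq:eps}
\varepsilon_\lambda:=\lambda\,\E Z^2=O(\sqrt\lambda).
\end{equation}
This is the reason for using double wells. For a Gaussian density, with $\psi(z)=z$, the corresponding product equals $1$.

With $\Psi:=\psi(Z)\psi(Z')$, we also have
\begin{equation}\label{eq:Phi}
\Phi_\lambda(a):=\E\Big[\Psi\,\frac{\log(1+a\Psi)}a\Big]\ \longrightarrow\ \Phi(a):=\frac{\artanh a}a
\end{equation}
uniformly for $0\le a\le\frac12$, since the integrands are equicontinuous in $\Psi\in[-1,1]$. Quotients by $a$ are extended smoothly to $a=0$ throughout.

\begin{proposition}\label{prop:exact}
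Let all $d_k=1$, and fix an edge $ij$. Let $\kappa_k(t)>0$ for $1\le k\le n$, $a(t)\in[0,\frac12]$ and $b(t)\in\mR$ be smooth functions with
\begin{equation}\label{eq:ode}
\dot a=\kappa_i(b-T_ia)+\kappa_j(b-T_ja).
\end{equation}
Put $\sigma_k:=\sqrt{\lambda/(\gamma_k\kappa_k)}$, $z_k:=x_k/\sigma_k$ and $u:=1+a\psi(z_i)\psi(z_j)$. Then
\begin{equation}\label{eq:ansatz}
p=u\prod_k\frac{\pi(z_k)}{\sigma_k},\qquad U=-\sum_k\Big(T_k\log\pi(z_k)+\frac{\gamma_k\dot\sigma_k}{2\sigma_k}x_k^2\Big)-\frac ba\log u
\end{equation}
solve the Fokker--Planck equation. For $k\in\{i,j\}$,
\begin{align}
\langle f_k,v_k\rangle&=T_k\frac{\dot\sigma_k}{\sigma_k}-\varepsilon_\lambda\Big(\frac d{dt}\kappa_k^{-1/2}\Big)^2+\kappa_k\,b\,(T_ka-b)\,\Phi_\lambda(a),\label{eq:heatrate}\\
\gamma_k^{-1}\|f_k-\Pi_kf_k\|^2&=\kappa_k\,b^2\,\Phi_\lambda(a).\label{eq:couplingrate}
\end{align}
For the other sites, the same formulas hold without the terms containing $\Phi_\lambda$.
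\end{proposition}

\begin{proof}
By \eqref{eq:velocity},
\begin{equation*}
v_k=\frac{\dot\sigma_k}{\sigma_k}x_k-\frac{T_ka-b}{\gamma_k}\,\frac{\partial_k\log u}a .
\end{equation*}
The first term is absorbed by passing to the variables $z_k$. By \eqref{eq:eigen}, the flux due to the second term has divergence $\kappa_k(T_ka-b)\psi(z_i)\psi(z_j)\prod_l\pi(z_l)$ in these variables, for $k\in\{i,j\}$. The continuity equation thus reduces to \eqref{eq:ode}.

Since $\E\psi(Z)=0$, the marginal of site $k$ is $\pi(z_k)/\sigma_k$, and $\Pi_k\partial_k\log u=0$. Hence the one-body terms of $f_k$ and $v_k$ are orthogonal to the terms containing $u$. The one-body terms contribute $T_k\dot\sigma_k/\sigma_k-\gamma_k\dot\sigma_k^2\,\E Z^2$, which gives the first two terms of \eqref{eq:heatrate}. For the others, integration by parts with \eqref{eq:eigen} gives $\gamma_k^{-1}\|\partial_k\log u\|^2=\kappa_ka^2\Phi_\lambda(a)$ for $k\in\{i,j\}$. Both formulas follow.
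\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(ii)]
We may take $d_k=1$, as additional coordinates can be left in equilibrium in fixed harmonic wells.

\emph{Step 1: the target.} Let $q\in\cR$, with arrays $q_{ij},g_{ij}$. Conditions \eqref{eq:edge} and \eqref{eq:node} are homogeneous. After multiplying all the data by a factor slightly below $1$, we may assume $\sum_jg_{ij}<G_i$.

If one of $g_{ij},g_{ji}$ vanishes, then $q_{ij},q_{ji}\le0$, and we discard the edge. On each other edge, replace $q_{ij}$ by $\max(q_{ij},-g_{ij}/2)$, and likewise $q_{ji}$. This preserves \eqref{eq:edge}. Then increase $q_{ij}$ until \eqref{eq:edge} is an equality. None of these changes violates \eqref{eq:node}. Set
\begin{equation*}
\theta_i:=\frac{T_i}{1+q_{ij}/g_{ij}}>0,\qquad\theta_j:=\frac{T_j}{1+q_{ji}/g_{ji}}>0,\qquad J:=\frac{q_{ij}}{\theta_i}=-\frac{q_{ji}}{\theta_j},
\end{equation*}
where the dependence on the edge is implicit. If $J=0$, both currents vanish and we again discard the edge.

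\emph{Step 2: an ideal schedule.} Assign to the remaining edges disjoint time slots inside $(0,t_f)$. For the moment we allow the rates $\kappa_k$ to vanish. We count only the terms of \eqref{eq:heatrate} and \eqref{eq:couplingrate} that contain $\Phi_\lambda$, with $\Phi$ in its place.

In the slot of the edge $ij$, the rates $\kappa_i$ and $\kappa_j$ consist of smooth bumps with pairwise disjoint supports, and all other rates vanish. Between bumps, \eqref{eq:ode} keeps $a$ constant and no heat or coupling is counted. There $b$ can be changed smoothly at will. Near the ends of the slot we take $a=b=0$.

Fix $0<a_0<\frac12$. The first bump is one of $\kappa_i$, with unit integral and with $b=T_ia+a_0$. It raises $a$ from $0$ to $a_0$. The last bump is the same with $b=T_ia-a_0$, and returns $a$ from $a_0$ to $0$. Their contributions to heat and coupling are $O(a_0^2)$.

In between we alternate $K$ strokes of site $i$ with $K$ strokes of site $j$. A stroke of site $k$ is a bump of $\kappa_k$ during which $b=\theta_ka$. Let $\mathcal I(a):=\int_0^a\artanh$, which is the mutual information of the two bits. During the stroke,
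\begin{equation*}
\dot{\mathcal I}=-\kappa_k(T_k-\theta_k)\,a^2\Phi(a),
\end{equation*}
so the rates of heat and coupling are
\begin{equation*}
-\theta_k\,\dot{\mathcal I}\qquad\text{and}\qquad-\frac{\theta_k^2}{T_k-\theta_k}\,\dot{\mathcal I}.
\end{equation*}
Now $T_i-\theta_i=\theta_iq_{ij}/g_{ij}$ has the sign of $J$, and $T_j-\theta_j$ has the opposite sign. For large $K$, we can therefore choose the integrals of the bumps so that each stroke of $i$ changes $\mathcal I$ by $-Jt_f/K$, each stroke of $j$ restores it, and $0<a<\frac12$ throughout. In total, the strokes of site $i$ draw heat $t_fq_{ij}$ and use coupling $t_fg_{ij}$. Those of site $j$ give $t_fq_{ji}$ and $t_fg_{ji}$.

\emph{Step 3: an actual cycle.} Replace every $\kappa_k$ by $\kappa_k+\delta$, with $\delta>0$. Keep $a$, and restore \eqref{eq:ode} in each slot by replacing $b$ with
\begin{equation*}
b_\delta:=\frac{(\kappa_i+\kappa_j)\,b+\delta(T_i+T_j)\,a}{\kappa_i+\kappa_j+2\delta}.
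\end{equation*}
This function is smooth, bounded uniformly in $\delta$, and zero near the ends of the slot. It tends to $b$ wherever $\kappa_i+\kappa_j>0$. Outside the slots we set $a=b=0$. The solutions \eqref{eq:ansatz} then join into a smooth cycle of period $t_f$, with quartic confinement and pair interactions along edges.

The first term of \eqref{eq:heatrate} averages to zero. Let $\lambda\to0$, using \eqref{eq:eps} and \eqref{eq:Phi}. Then let $\delta\to0$, using dominated convergence, and finally let $a_0\to0$. The heat currents tend to $\sum_jq_{ij}$, and the couplings tend to $\sum_jg_{ij}<G_i$.

\emph{Step 4: removing the surplus.} Choose smooth periodic functions $\xi_i(t)$, vanishing near $t=0$, with $\gamma_i\overline{\dot\xi_i^2}=\sum_jq_{ij}-q_i\ge0$. Replace $p$ by $p(t,x-\xi)$, and $U$ by $U(t,x-\xi)-\sum_i\gamma_i\dot\xi_ix_i$. This adds $\dot\xi_i$ to $v_i$ and $-\gamma_i\dot\xi_i$ to $f_i$, and leaves the couplings unchanged. Before the translation, $f_i$ and $v_i$ had mean zero, because \eqref{eq:ansatz} is even in $x$. So the $i$-th heat current decreases by exactly $\gamma_i\overline{\dot\xi_i^2}$, and now tends to $q_i$.
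\end{proof}

In these cycles the interaction force is large during rare events. To bound it pointwise, we run many copies out of phase and cut the interaction off outside a typical set. The device is borrowed from channel coding under a power constraint \cite{CT}. Here we must also check that the cutoff does not disturb the periodic state.

\begin{proof}[Proof of Theorem \ref{thm}(iii)]
Take a cycle from the preceding proof, with $d_i=1$, $t_f=1$, $c_i<G_i$, and heat currents $q$. It suffices to approximate this $q$. Write its potential as $\sum_iU_i+\sum_eV_e$, where $e$ runs over the edges. It has the following properties.
\begin{itemize}
\item Each $V_e$ is bounded together with its spatial derivatives, and vanishes outside the slot of $e$.
\item The numbers $w_{ie}:=\overline{\|\partial_iV_e\|^2}$ satisfy $\sum_{e\ni i}w_{ie}=\gamma_ic_i<\gamma_iG_i$.
\item For some $C$, $xU_i'\ge x^4/C-C$ and $|U_i'|+|U_i''|\le C(1+|x|^3)$.
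\item Near $t=0$ the system is \emph{at rest}: there is no interaction, the $U_i$ are constant in time, and the state is their product equilibrium.
\end{itemize}
Fix $\delta>0$ with $\sum_{e\ni i}(w_{ie}+3\delta)<\gamma_iG_i$ for all $i$. Below, $C$ denotes constants independent of $N$.

\emph{Step 1: copies.} Give each site $N$ coordinates, which form $N$ independent copies of the network. Copy $\alpha\in[N]$ rests until time $\alpha/N$, performs $N^2$ cycles, and rests until $t_N:=N^2+N+1$. This defines a cycle of period $t_N$, with density $p^0$ and heat currents $(N^3/t_N)\,q$. Let $V_e^\alpha$ be the interaction in copy $\alpha$, let $\E^0$ denote expectation under $p^0(t,\cdot)$, and set
\begin{equation*}
A_{ie}:=\frac1N\sum_\alpha|\partial_iV_e^\alpha|^2,\qquad Z_e:=N^{-3/4}\sum_\alpha\big(V_e^\alpha-\E^0V_e^\alpha\big).
\end{equation*}
The mean $\E^0A_{ie}$ is at most a Riemann sum for $w_{ie}$. For large $N$ it is thus at most $w_{ie}+\delta$ at all times. Let $\Omega_t$ be the open set on which $A_{ie}<w_{ie}+2\delta$ and $|Z_e|<1$ for all $e$ and $i\in e$. By Hoeffding's inequality, its complement has $p^0$-probability at most $Ce^{-\sqrt N/C}$.

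\emph{Step 2: the cutoff.} Choose a smooth function $\chi:\mR\to[0,1]$ that equals $1$ on $(-\infty,2\delta]$ and $0$ on $[3\delta,\infty)$. Choose a smooth function $\zeta$ with $|\zeta'|\le1$ that equals the identity on $[-1,1]$ and is constant for large positive and for large negative arguments. For $e=ij$, replace $\sum_\alpha V_e^\alpha$ by the pair interaction
\begin{equation*}
\tilde V_e:=N^{3/4}\,\zeta(Z_e)\,\chi(A_{ie}-w_{ie})\,\chi(A_{je}-w_{je}).
\end{equation*}
On $\Omega_t$ the forces are unchanged. Every partial derivative of $A_{ie}$ and $A_{je}$ is $O(1/N)$. Hence the first and second spatial partial derivatives of $\tilde V_e$ are bounded by $C$, and everywhere
\begin{equation*}
|\nabla_i\tilde V_e|\le\sqrt{N(w_{ie}+3\delta)}+CN^{1/4}.
\end{equation*}
The vector $\nabla_i\tilde V_e$ involves only those copies that are currently in the slot of $e$. These vectors are therefore orthogonal for different $e$, and for large $N$,
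\begin{equation}\label{eq:hard}
\Big|\nabla_i\sum_e\tilde V_e\Big|^2\le N\gamma_iG_i\qquad\text{for all }i,t,x.
\end{equation}

\emph{Step 3: the periodic state.} With or without the cutoff, each coordinate $X$ has quartic confinement up to a bounded force. It\^o's formula gives $\frac d{dt}\E X^{12}\le C-(\E X^{12})^{7/6}/C$. So the process does not explode, and $\E X^{12}\le C$ after one unit of time, whatever the initial point.

During the last $N$ units of time all coordinates are independent scalar diffusions in fixed potentials. Their transition densities are positive and continuous, and together with the moment bound this gives Doeblin's condition. From any initial point, the joint law at time $t_N$ is thus within $CNe^{-N/C}$ of $p^0(0,\cdot)$ in total variation. For large $N$, the period map of the modified dynamics is then a strict contraction. It has a unique periodic law $\tilde p$, and $\tilde p(0,\cdot)$ is within the same distance of $p^0(0,\cdot)$.

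This law defines a cycle. Indeed, its drift is square integrable, so by Girsanov's theorem $\tilde p(t_N,\cdot)$ has finite relative entropy with respect to a Gaussian convolution of $\tilde p(0,\cdot)$, which is a bounded density. Hence $\tilde p(0,\cdot)=\tilde p(t_N,\cdot)$ has finite entropy. For constant nondegenerate diffusion, finite initial entropy, finite second moments and a square-integrable drift imply that the Fisher information is integrable in time \cite[Theorem 7.4.1]{BKRS}.

\emph{Step 4: the heat currents.} Start both dynamics from $p^0(0,\cdot)$. Their drifts agree on $\Omega_t$ and differ by at most $C\sqrt N$ elsewhere. By Girsanov's theorem, the relative entropy of the original path law with respect to the modified one, on $[0,t_N]$, is at most $Ct_NNe^{-\sqrt N/C}$. Pinsker's inequality and Step 3 give
\begin{equation*}
\sup_t\|\tilde p(t,\cdot)-p^0(t,\cdot)\|_{\rm TV}\le Ce^{-\sqrt N/C}.
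\end{equation*}
After integration by parts, the rate of heat uptake from bath $i$ is the expectation of $\gamma_i^{-1}(T_i\nabla_i\cdot f_i-|f_i|^2)$. The original and modified versions of this function agree on $\Omega_t$. By the moment bound, both have $L^2$ norm $O(N)$ under either law. The Cauchy--Schwarz inequality now shows that the cutoff changes the heat currents by $o(1)$.

Finally, apply \eqref{eq:scaling}. It turns \eqref{eq:hard} into \eqref{eq:B}, and the heat currents into $(N^2/t_N)\,q+o(1)$, which tends to $q$.
\end{proof}

Together with Proposition \ref{prop:dual} at $\beta=(1,\dots,1)$, this completes the proof of Theorem \ref{thm}.

\section{The examples of a Brownian gyrator and a lattice}\label{sec:examples}

All statements in this section refer to suprema over the cycles of Theorem \ref{thm}(ii) or (iii).

Consider first the complete graph, which is the setting of \cite{Geometry}. Intervals that meet pairwise have a common point $\mu$. So \eqref{eq:Pstar} reduces to minimizing $\sum_iG_i(\mu-T_i)^2/(4\mu T_i)$ over $\mu>0$, and
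\begin{equation}\label{eq:complete}
P^*=\frac12\Bigg(\sqrt{\sum_iG_iT_i\ \sum_i\frac{G_i}{T_i}}\ -\ \sum_iG_i\Bigg).
\end{equation}

The Brownian gyrator is the case of two sites, at temperatures $T_h>T_c$. Let $\eta=P/q_h$ be the thermal efficiency, $\eta_C=1-T_c/T_h$ its Carnot value, and $\eta^*$ its value at maximal power. The arc of the ellipse \eqref{eq:edge}, with $g_{hc}=G_h$ and $g_{ch}=G_c$, that joins the point of maximal power to the origin lies on the boundary of $\cR$. Substituting $q_c=-(1-\eta)q_h$ gives the optimal trade-off
\begin{equation*}
P^*(\eta)=\frac{\eta\,(\eta_C-\eta)}{(1-\eta_C)/G_h+(1-\eta)^2/G_c},\qquad\eta^*\le\eta\le\eta_C .
\end{equation*}
For equal budgets $G_h=G_c=G$, the maximizers in \eqref{eq:legendre} at $\mu=\sqrt{T_hT_c}$ give
\begin{equation}\label{eq:CA}
P^*=G\,\frac{(\sqrt{T_h}-\sqrt{T_c})^2}{2\sqrt{T_hT_c}},\qquad\eta^*=1-\sqrt{\frac{T_c}{T_h}} .
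\end{equation}
The Curzon--Ahlborn efficiency thus emerges at every temperature ratio from an optimization over all potentials, with the heat leak included.

Next, consider the sites $\{1,\dots,L\}^D$ with nearest-neighbor edges and equal budgets $G$.

\begin{proposition}\label{prop:lattice}
Let $T_i=T(i/L)$, where $T\in C^1([0,1]^D)$ is positive. Then
\begin{equation*}
\lim_{L\to\infty}\frac{P^*}{L^{D-2}}=\frac G{16}\int_{[0,1]^D}\ \max_{1\le k\le D}\,|\partial_k\log T|^2\,dy .
\end{equation*}
\end{proposition}

\begin{proof}
The choice $r_i=\frac14\max_{j\sim i}|\log(T_i/T_j)|$ is feasible in \eqref{eq:Pstar}. It satisfies $4Lr_i=\max_k|\partial_k\log T(i/L)|+o(1)$ uniformly in $i$, which gives the upper bound.

For the lower bound, partition the lattice, apart from at most $DL^{D-1}$ sites, into cubes of $2^D$ sites. In each cube, pair the sites along an axis $k$ that maximizes $|\partial_k\log T|$ at its center. For a feasible $r$, each pair satisfies
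\begin{equation*}
\sinh^2r_i+\sinh^2r_j\ge\tfrac12(r_i+r_j)^2\ge\tfrac18\log^2(T_i/T_j).
\end{equation*}
There are $(1+o(1))L^D/2$ pairs, and summing over them gives a Riemann sum for the stated integral.
\end{proof}

With the same temperatures and budgets but all-to-all coupling, \eqref{eq:complete} gives
\begin{equation*}
L^{-D}P^*\to\frac G2\Big(\sqrt{\textstyle\int T\int T^{-1}}-1\Big),
\end{equation*}
which is positive unless $T$ is constant. Locality therefore costs a factor of order $L^2$. This is the scaling of a material that conducts heat by Fourier's law, although we assumed neither local equilibrium nor decay of correlations. In particular, the maximal power of a chain with a smooth profile tends to zero as the chain grows.

A sharp interface is intermediate. Suppose that a coordinate hyperplane separates a region at $T_h$ from a region at $T_c$. Only the edges across it constrain \eqref{eq:Pstar}, and they are disjoint. So $P^*$ is exactly $L^{D-1}$ times its value in \eqref{eq:CA}.

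\section{Concluding Remarks}

When control of individual subsystems is free and their coupling is limited in mean square, endoreversible thermodynamics describes exactly what an overdamped network can do with anisotropic fluctuations. The heat currents of any cycle, however nonlinear and however correlated, can be approached by pairs of bits that take turns along the edges of the graph.

The approximating cycles use increasingly high barriers and increasingly fast strokes, and we do not claim that the suprema are attained. The outer bound remains valid under any further restriction, but it need not remain sharp. Three such cases are left open: the pointwise constraint at a fixed number of coordinates per site, interactions that are constant in time, and subsystems with a prescribed nonzero mass.

\end{document}
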